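# A SHORT PROOF OF THE FULL-CAPACITY THEOREM FOR CLOSED LEONTIEF MODELS

Claude

*Autonomous unpublished manuscript*

Alkan showed that in a simple Leontief model with an indecomposable, non-cyclic matrix $A$, where $A$ and $I+A$ are non-singular, the efficient programs from a given positive stock approach the turnpike uniformly and use full capacity from a common date on. We give a short, self-contained proof under the same assumptions, without constructing supporting prices. The efficient programs turn out to be exactly those that maximize a limiting value.

## 1. Introduction

McKenzie (1963) and Tsukui (1966) studied efficient accumulation in Leontief models over a long finite horizon. Except near the two ends of the plan, stocks have nearly the proportions of maximal balanced growth and none of them is idle. Tsukui obtains the second property by combining a turnpike theorem for quantities with one for prices. The infinite-horizon result, which is our subject, is Theorem 1 of Alkan (1979).

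Alkan's proof, the only earlier one known to me, also treats quantities and prices in turn. Three lemmas on blocks of consecutive periods give the convergence of quantities. Supporting prices are then taken from the theorem of Malinvaud (1953, 1962), a second convergence argument is made for them, and complementary slackness gives full capacity. Uniformity over the efficient programs has to be maintained throughout.

The proof below needs neither the lemmas on blocks nor any of the price theory. A limit-point argument shows that every program, deflated by the maximal growth factor, converges to a multiple of the turnpike vector. An efficient program must maximize that multiple. If stocks are idle at infinitely many dates, the multiple can be raised by rescaling the idle stocks at finitely many of them, because a linear subspace of $R^n$ is closed. Uniformity comes at the end, by averaging programs. Beyond elementary analysis we use only the Perron–Frobenius theorem and the Jordan form.

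Several ingredients are borrowed. Value loss is due to Radner (1961), and the ranking of infinite programs by total value loss to Brock (1970), following Gale (1967). The spectral treatment of full-capacity paths appears in McKenzie (1963) and Alkan (1979). Lemma 1 uses the familiar invariance of limit sets [see LaSalle (1976)]. Forming a countable mixture to unite supports is also a standard device, used for example by Halmos and Savage (1949). The contribution here is the subspace argument of Lemma 3 which, together with such a mixture, replaces the prices.

## 2. The model and values

*Notation.* For vectors, $x\geq y$ and $x>y$ mean that the inequality holds in every coordinate. Coordinates are written $x^j$, the inner product $xy$, and the Euclidean norm and its operator norm $\|\cdot\|$. The angular distance of non-zero vectors is $d(x,y)=\big\|\,x/\|x\|-y/\|y\|\,\big\|$.

Fix a non-negative $n\times n$ matrix $A$ and an initial stock $z>0$.

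*Definitions.* (1) The *technology* is
$$T=\{(x,x')\in R^n_+\times R^n_+ \mid x'\geq x,\ \ A(x'-x)\leq x\}.$$
A *program* is a sequence $(z_t)$ with $z_0=z$ and $(z_t,z_{t+1})\in T$ for all $t\geq0$.

(2) A program $(z_t)$ is *efficient* if there are no program $(z'_t)$ and date $\tau$ with $z'_\tau\geq z_\tau$ and $z'_\tau\neq z_\tau$. The set of efficient programs is $K^z$.

(3) The *idle stock* at date $t$ is $z_t-A(z_{t+1}-z_t)$. A program is *full-capacity after $N$* if its idle stock is zero for all $t\geq N$.

The following assumptions, which are Alkan's, are in force in all our statements.

(H.1) *$A$ is indecomposable.*

(H.2) *$A$ and $I+A$ are non-singular.*

By the Perron–Frobenius theorem, the spectral radius $\lambda>0$ of $A$ is an algebraically simple eigenvalue, with a right eigenvector $e>0$ and a left eigenvector $\bar e>0$. Normalize by $\|e\|=1$ and $\bar ee=1$, and put $\mu=1+1/\lambda$.

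(H.3) *$A$ is non-cyclic: $|1+1/\lambda'|\neq\mu$ for each eigenvalue $\lambda'\neq\lambda$ of $A$.*

The matrix $C=\mu^{-1}(I+A^{-1})$ is invertible, with $Ce=e$ and $\bar eC=\bar e$. Its only eigenvalue on the unit circle is the simple eigenvalue $1$. Hence (see the appendix) there are projections $P_s$ and $P_u$, commuting with $C$, such that
$$x=(\bar ex)e+P_sx+P_ux\quad\text{for all }x,\qquad C^tP_s\to0,\quad C^{-t}P_u\to0\quad\text{as }t\to\infty. \tag{1}$$
Let $V$ be the range of $P_s$.

We describe a sequence $(z_t)$ by means of
$$y_t=\mu^{-t}z_t,\qquad r_t=Cy_t-y_{t+1}.$$
The idle stock at date $t$ equals $\mu^{t+1}Ar_t$. So full capacity at $t$ means $r_t=0$, that is, $z_{t+1}=(I+A^{-1})z_t$. The conditions for a program become
$$y_0=z,\qquad \mu y_{t+1}-y_t\geq0,\qquad Ar_t\geq0\qquad\text{for all }t, \tag{2}$$
and we also call $(y_t)$ a program when they hold.

Since $Ar_t\geq0$, we have $(\min_j\bar e^j)\|Ar_t\|\leq\bar eAr_t=\lambda\,\bar er_t$. With $c=\lambda\|A^{-1}\|/\min_j\bar e^j$, this gives the value-loss inequality
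$$\|r_t\|\leq c\,\bar er_t=c\,(\bar ey_t-\bar ey_{t+1}). \tag{3}$$
Thus $\bar ey_t$ is non-increasing, and every program $(y_t)$ stays in the compact set $Y=\{x\geq0\mid\bar ex\leq\bar ez\}$. We call $w=\lim\bar ey_t$ the *value* of the program. Let $w^*\leq\bar ez$ be the supremum of all values, and call a program *maximal* if its value is $w^*$.

## 3. The full-capacity theorem

**Lemma 1.** *If a program has value $w$, then $y_t\to we$.*

*Proof.* Let $x$ be the limit of a subsequence $(y_{t_k})$. By (3), $Cy_t-y_{t+1}\to0$. As $C$ is invertible, it follows that $y_{t_k+m}\to C^mx$ for each integer $m$, positive or negative. So all the vectors $C^mx$ lie in the bounded set $Y$. Letting $m\to\infty$ in
$$P_sx=C^mP_s(C^{-m}x),\qquad P_ux=C^{-m}P_u(C^mx),$$
we obtain $P_sx=P_ux=0$ from (1). Hence $x=(\bar ex)e=we$, and the bounded sequence $(y_t)$ has no other limit point. ∎

**Lemma 2.** *Every efficient program is maximal, and $w^*>0$.*

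*Proof.* If two programs have values $w'>w$, then $y'_t-y_t\to(w'-w)e>0$ by Lemma 1. So $z'_t>z_t$ for large $t$, and $(z_t)$ is not efficient.

Next choose $\alpha>0$ with $\alpha e\leq z$. The increasing sequence $z_t=z+\alpha(\mu^t-1)e$ satisfies $A(z_{t+1}-z_t)=\alpha\mu^te\leq z_t$. It is therefore a program, and its value is $\alpha$. ∎

**Lemma 3.** *In a maximal program, $r_t=0$ for all but finitely many $t$.*

*Proof.* By Lemmas 1 and 2, $\mu y_{t+1}-y_t\to(\mu-1)w^*e>0$. Choose $\delta>0$ and $M$ such that
$$\mu y_{t+1}-y_t\geq\delta e\qquad\text{for }t\geq M. \tag{4}$$
Let $L$ be the linear subspace of $R^n$ spanned by $V$ and the vectors $C^{-t-1}r_t$, $t\geq M$.

Suppose that $r_t\neq0$ for infinitely many $t\geq M$. At these dates $\bar er_t>0$ by (3), and we put $g_t=C^{-t-1}r_t/(\bar er_t)$. Then $\bar eg_t=1$, so (1) and (3) give
$$e+P_ug_t=g_t-P_sg_t\in L,\qquad \|P_ug_t\|\leq c\,\|C^{-t-1}P_u\|\to0.$$
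Since $L$ is closed, $e\in L$. That is,
$$e=v+\sum_\tau a_\tau C^{-\tau-1}r_\tau,$$
where $v\in V$ and the real numbers $a_\tau$ vanish except at finitely many dates $\tau\geq M$. Define
$$h_t=C^t\sum_{\tau<t}a_\tau C^{-\tau-1}r_\tau .$$
Then $h_t=0$ for $t\leq M$, and $h_{t+1}=Ch_t+a_tr_t$ for all $t$. For large $t$ we have $h_t=e-C^tv$, so $h_t\to e$.

For small $\varepsilon>0$, the sequence $y'_t=y_t+\varepsilon h_t$ meets the three conditions in (2). First, $y'_0=z$. Second, $\mu y'_{t+1}-y'_t$ equals $\mu y_{t+1}-y_t$ for $t<M$, and is non-negative for all $t\geq M$ by (4) and the boundedness of $(h_t)$. Third,
$$A(Cy'_t-y'_{t+1})=(1-\varepsilon a_t)Ar_t\geq0\qquad\text{for all }t,$$
because only finitely many $a_t$ are non-zero. So $(y'_t)$ is a program of value $w^*+\varepsilon$, which is impossible. ∎

**Theorem 1** [Alkan (1979)]. *Assume (H.1)–(H.3) and $z>0$.* (i) *$d(z_t,e)\to0$, uniformly over $(z_t)\in K^z$.* (ii) *There is a date $N$ such that every $(z_t)\in K^z$ is full-capacity after $N$.*

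*Proof.* We begin with (ii). If it fails, then for each $k\geq1$ there are an efficient program $(y_t^{(k)})$ and a date $t_k\geq k$ with $r^{(k)}_{t_k}\neq0$. Put
$$y_t=\sum_{k\geq1}2^{-k}y_t^{(k)}.$$
The series converges because $Y$ is bounded, and the conditions (2) pass to the average. By Lemma 2, $\bar ey_t^{(k)}\geq w^*$ for all $k$ and $t$. Hence $\bar ey_t\geq w^*$ for all $t$, and $(y_t)$ is a maximal program. But by (3), $\bar er_{t_k}\geq2^{-k}\,\bar er^{(k)}_{t_k}>0$ for every $k$, contrary to Lemma 3.

For (i), take any efficient program. By (ii), $y_{N+m}=C^my_N$ for $m\geq0$. Hence $\bar ey_N=w^*$, and letting $m\to\infty$ in $P_uy_N=C^{-m}P_uy_{N+m}$ gives $P_uy_N=0$. By (1), therefore, $y_t-w^*e=C^{t-N}P_sy_N$ for $t\geq N$. Consequently
$$d(z_t,e)=d(y_t,w^*e)\leq\frac{2\|y_t-w^*e\|}{w^*}\leq\frac{2}{w^*}\,\|C^{t-N}P_s\|\,\max_{x\in Y}\|x\|.$$
The last expression does not depend on the program and tends to zero. ∎

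## 4. Other properties of efficient programs

The proof of Theorem 1 is complete. The same lemmas also characterize $K^z$ and recover Theorem 2 of Alkan (1979), which consists of the convexity of $K^z$ and part (ii) below.

A *price sequence* is a sequence $(p_t)$ in $R^n$ with $p_tx\geq p_{t+1}x'$ for all $(x,x')\in T$ and all $t$. It *supports* $(z_t)$ if $p_tz_t$ is constant. Let $Q^z$ be the set of price sequences that support at least one efficient program.

**Theorem 2.** *Assume (H.1)–(H.3) and $z>0$.* (i) *A program is efficient if and only if it is maximal, and $K^z$ is non-empty and convex.* (ii) *Each member of $Q^z$ supports every efficient program, and $Q^z$ is convex.*

*Proof.* (i) One implication is in Lemma 2. For the other, let $(z_t)$ be maximal, and suppose that some program has $z'_\tau=z_\tau+u$ with $u\geq0$, $u\neq0$. Follow $(z'_t)$ up to date $\tau$ and $(z_t+u)$ afterwards. This is a program, and it is maximal because $\mu^{-t}u\to0$. Its idle stock is at least $u$ at every date $t\geq\tau$, contrary to Lemma 3.

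Thus $K^z$ is defined by (2) and the linear inequalities $\bar ey_t\geq w^*$, $t\geq0$, and so it is convex. Replacing $w^*$ by $w^*-1/k$, $k=1,2,\dots$, gives nested non-empty closed subsets of the compact product $Y\times Y\times\cdots$. Their intersection, which corresponds to $K^z$, is non-empty.

(ii) Let $(p_t)$ support $(z_t)\in K^z$, and put $q_t=p_t-p_{t+1}$ and $x_t=z_{t+1}-z_t$. For each $u\geq0$, both $(u,u)$ and $(Au,Au+u)$ lie in $T$. So $q_t\geq0$ and $q_tA\geq p_{t+1}$. The support condition gives $p_{t+1}x_t=q_tz_t\geq q_tAx_t$. For large $t$ we have $x_t>0$ by (4), and therefore $p_{t+1}=q_tA\geq0$. Since $\mu^tp_ty_t=p_0z$ and $y_t\to w^*e>0$, the sequence $(\mu^tp_t)$ is bounded.

For any $(z'_t)\in K^z$, Lemmas 1 and 2 now give
$$p_tz'_t-p_0z=\mu^tp_t(y'_t-y_t)\to0.$$
The left side is non-increasing and starts at zero, so it is always zero. Thus $(p_t)$ supports $(z'_t)$. It follows that $Q^z$ is the set of price sequences supporting one fixed efficient program, and that set is convex. ∎

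## Appendix

For completeness we derive the standard decomposition used above.

**Lemma.** *Under (H.1)–(H.3), there are projections $P_s$ and $P_u$ that commute with $C$ and satisfy (1).*

*Proof.* Counted with algebraic multiplicity, the eigenvalues of $C$ are the numbers $\mu^{-1}(1+1/\lambda')$, where $\lambda'$ runs over the eigenvalues of $A$. By (H.2) they are defined and non-zero. The simple eigenvalue $\lambda$ gives $1$, and by (H.3) no other gives a number of modulus $1$.

The real Jordan form therefore splits $R^n$ into $C$-invariant subspaces,
$$R^n=Re\oplus V\oplus W,$$
where the eigenvalues of $C$ have modulus less than $1$ on $V$ and greater than $1$ on $W$. Either of $V$, $W$ may be $\{0\}$. Let $P_s$ and $P_u$ be the associated projections onto $V$ and $W$. They commute with $C$ because the summands are invariant.

The powers of a matrix of spectral radius less than $1$ tend to zero. Applying this to $C$ on $V$ and to $C^{-1}$ on $W$ gives $C^tP_s\to0$ and $C^{-t}P_u\to0$. Finally, $\bar eP_s=\bar eC^tP_s$ and $\bar eP_u=\bar eC^{-t}P_u$ for all $t$, so both are zero. Since $\bar ee=1$, the component of $x$ in $Re$ is $(\bar ex)e$. ∎
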